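# Algebraic Completeness for Normal and Constrained Defaults on Actions, with Decidability for Default Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norms are often completed by presumptions, such as that any action is permitted unless there is reason to think otherwise. Castro, Cassano, Fervari and Areces modelled presumptions as defaults over Segerberg's deontic action logic, and represented extensions by pairs of ideals. They stated a completeness theorem for two special forms of normal defaults and asked about arbitrary defaults. We correct their semantics and prove soundness and completeness for consistent premises and defaults built from arbitrary formulas, provided that justifications are checked jointly. This is the constrained reading of defaults, which agrees with Reiter's on normal defaults. We then consider finitely many premises and finitely many default schemas, whose variables range over all actions. Under the same reading, credulous and skeptical consequence are decidable. Credulous consequence is determined by one explicit finite algebra and is 2EXPTIME-complete. Under Reiter's reading, allowing one fixed non-normal schema alongside normal ones makes credulous consequence $\Sigma^1_1$-complete, which rules out an effective complete calculus.

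## 1 Introduction

The rules given to an automated vehicle cannot list every manoeuvre, so the gaps must be filled by presumptions. The vehicle may presume that a manoeuvre is permitted, that it is physically possible, or that the driver can take over when something is forbidden. These presumptions mix permission, prohibition, equality and negation. Moreover, the first two concern every action, so each stands for infinitely many rules.

Segerberg's Deontic Action Logic (DAL) [20] provides a suitable language. Its actions form a Boolean algebra, in which the permitted and the forbidden actions form two ideals. Castro, Cassano, Fervari and Areces [6] added Reiter's defaults [19] to DAL and described an extension by a pair of ideals. Their main theorem states that algebraic default consequence implies default provability for *basic* defaults. These are the normal defaults that lead from one permission to another, or from one prohibition to another. They conjectured that mixed defaults can also be handled. They left arbitrary formulas as an open problem, naming equality and negation as the obstacles.

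Later algebraic work, on default modal logics [5] and on DAL itself [2], uses an algebra of formulas. We show that the algebra of actions suffices. This matters because quantification over its ideals has a decidable theory, which lets us reason effectively about infinitely many defaults.

### 1.1 Contributions

The first three results use constrained extensions [8]. For normal defaults, the setting of [6], these are Reiter's extensions. Premises are assumed to be consistent.

First, we prove soundness and completeness for arbitrary sets of premises and defaults, with each extension represented by one pair of ideals (Theorem 1). The semantics of [6] has to be amended for this, since its completeness theorem fails as stated (Section 3.1).

Second, for finitely many premises and default schemas, we compute a definition of the algebraic extensions in the language of ideals. Credulous consequence, skeptical consequence and equivalence of such theories are therefore decidable (Theorem 2).

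Third, for the same theories, completeness for credulous consequence holds over one explicit finite algebra, and the decision problem is 2EXPTIME-complete (Theorems 3 and 4).

Fourth, these results do not carry over to Reiter's reading of non-normal defaults. Credulous consequence from finitely many schemas is then $\Sigma^1_1$-complete (Theorem 4).

Theorem 1 adapts familiar ideas from default logic, credited in Section 5. The main advance lies in Theorems 2–4.

### 1.2 Structure

Section 2 fixes notation and lists the results that we cite. Section 3 contains the theorems and their proofs. Section 4 works through an example, and Section 5 discusses related work and open questions.

## 2 Preliminaries

### 2.1 Facts on Boolean Algebras

Boolean algebras are non-degenerate, with operations $\sqcup,\sqcap,\overline{\,\cdot\,}$ and order $\le$. Ideals are non-empty, and ${\downarrow}u=\{v: v\le u\}$. The *minterms* of a tuple $(u_1,\dots,u_r)$ are the $2^r$ meets obtained by choosing $u_i$ or $\overline{u_i}$ for each $i$. The nonzero minterms are the atoms of the subalgebra that the tuple generates.

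Let $B$ be the free Boolean algebra on $a_1,a_2,\dots$. It is countable and atomless. The *language of ideals* has the Boolean operations, equality, membership, and quantifiers over elements and over ideals. We use three classical facts.

- **(B1)** An isomorphism between finite subalgebras of two countable atomless Boolean algebras extends to an isomorphism of the two algebras (see [12]).
- **(B2)** Every subset of $\mathbb N^d$ has finitely many minimal elements in the coordinatewise order (Dickson [9]).
- **(B3)** The theory of countable Boolean algebras in the language of ideals is decidable (Rabin [18]).

Being atomless is a first-order property. So by (B1) and (B3), truth in $B$ is decidable for the language of ideals.

### 2.2 Deontic Action Logic

*Actions* are Boolean terms in the basic actions $a_1,a_2,\dots$. *Formulas* are Boolean combinations of the atomic formulas $\mathsf P\alpha$, $\mathsf F\alpha$ and $\alpha=\beta$.

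**Definition 1.** A *deontic action algebra* is a Boolean algebra $A$ with ideals $P,F$ such that $P\cap F=\{0\}$. Under a valuation $h$ of actions in $A$, the three atomic formulas hold when $h(\alpha)\in P$, $h(\alpha)\in F$ and $h(\alpha)=h(\beta)$, respectively.

Segerberg's Hilbert calculus $\vdash$ is sound and strongly complete for this semantics [20] (see also [6]). In particular, consequence is compact. We write $\mathrm{Cn}$ for deductive closure. Actions that denote the same element of $B$ are interchangeable, so we identify actions with elements of $B$.

### 2.3 Default Logic

A *default* $d$ is an expression $\pi_d:\rho_d/\chi_d$. Its three formulas are the prerequisite, the justification and the consequent. It is *normal* if $\rho_d=\chi_d$. For a set $D$ of defaults, $\rho(D)$ and $\chi(D)$ collect the justifications and the consequents. Throughout, $\Phi$ is a consistent set of formulas and $\Delta$ is a set of defaults.

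**Definition 2** ([19]). Let $\Gamma(\Psi)$ be the least deductively closed $S\supseteq\Phi$ such that, for $d\in\Delta$, if $\pi_d\in S$ and $\neg\rho_d\notin\Psi$, then $\chi_d\in S$. A *Reiter extension* is a set $E$ with $\Gamma(E)=E$.

By minimality, $\Gamma(\Psi)$ is generated by $\Phi$ and consequents of defaults.

**Definition 3** ([8]). Let $\Upsilon(\Psi)$ be the least $(S,T)$, with $S,T$ deductively closed and $\Phi\subseteq S\subseteq T$, such that, for $d\in\Delta$,
$$\text{if }\pi_d\in S\text{ and }\Psi\cup\{\rho_d,\chi_d\}\text{ is consistent, then }\chi_d\in S\text{ and }\rho_d\in T.$$
A *constrained extension* is an $(E,C)$ with $\Upsilon(C)=(E,C)$. We call $E$ its set of *conclusions*.

If $\Delta$ is normal, then $\Upsilon(C)=(\Gamma(C),\Gamma(C))$ for deductively closed $C$, so the two notions agree. A formula is a *credulous* consequence if it is a conclusion of some extension, and a *skeptical* consequence if it is a conclusion of every extension. These terms refer to constrained extensions unless we say otherwise.

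## 3 Default Deontic Action Logic with Arbitrary Defaults

We give the calculus and the semantics, and prove that they agree. We then make this result effective for schemas and establish its limits.

### 3.1 Proofs for Default Consequence

**Definition 4.** A *derivation* is a finite sequence of formulas. Each is an axiom of DAL, belongs to $\Phi$, follows from earlier ones by modus ponens, or is $\chi_d$ for some $d\in\Delta$ such that $\pi_d$ occurs earlier. A derivation is a *default proof* if $\Phi\cup\rho(D)\cup\chi(D)$ is consistent, where $D$ is the set of defaults used. We write $\Phi\vdash_\Delta\varphi$ if some default proof ends in $\varphi$.

For normal defaults this is the calculus of [6], with all of $\Phi$ included in the consistency check. Checking only the lines of the derivation would let a default from $\mathsf Pa_1$ to $\mathsf Pa_2$ prove $\mathsf Pa_2$ from $\{\mathsf Pa_1,\neg\mathsf Pa_2\}$.

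The semantics of [6] needs a larger change. It fixes the quotient of $B$ by the equations provable from $\Phi$, with its canonical valuation. It then evaluates $\varphi$ in all enlargements $(P',F')$ of an extension that satisfy $P'\cap F'=\{0\}$. Two problems arise even when $\Delta=\emptyset$.

- For $\Phi=\emptyset$, the formula $\neg(a_1=0)$ holds in all enlargements but is not provable. So completeness fails.
- For $\Phi=\{\neg\mathsf Pa_1\}$, the premise is false in the enlargement $({\downarrow}a_1,\{0\})$. So soundness fails.

### 3.2 Algebraic Extensions of Arbitrary Defaults

We allow the two ideals to overlap, and read their intersection as the set of impossible actions. A new equation then changes only the ideals.

**Definition 5.** A *deontic pair*, or simply a *pair*, on a Boolean algebra $A$ is an $M=(P,F)$, where $P,F$ are ideals and $1\notin P\cap F$. For $u,v\in A$, put
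$$M\models\mathsf Pu\iff u\in P,\qquad M\models\mathsf Fu\iff u\in F,$$
$$M\models u=v\iff (u\sqcap\overline v)\sqcup(\overline u\sqcap v)\in P\cap F.$$
Connectives are classical. For formulas with actions in $A$, we write $\Psi\models\psi$ if every pair on $A$ that satisfies $\Psi$ satisfies $\psi$.

**Property 1.** *(a) Over $B$, $\Psi\models\psi$ iff $\Psi\vdash\psi$.*

*(b) If $A$ is a subalgebra of $A'$, the pairs on $A$ are exactly the restrictions of pairs on $A'$. Hence, for formulas over $A$, the relation $\models$ is the same over both algebras.*

*Proof.* (a) Given a pair on $B$, let $Z=P\cap F$. The deontic action algebra $(B/Z,P/Z,F/Z)$, with the quotient valuation, satisfies the same atomic formulas. Conversely, let $h$ be a valuation in a deontic action algebra $(A,P,F)$. Then $h^{-1}P\cap h^{-1}F=\ker h$, so $(h^{-1}P,h^{-1}F)$ is a pair satisfying the same atomic formulas.

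(b) The restriction of a pair is a pair, and restriction preserves truth. A pair on $A$ is the restriction of its downward closure in $A'$. ∎

**Definition 6.** For $D\subseteq\Delta$, let $K(D)$ be the set of pairs on $B$ that satisfy $\Phi\cup\chi(D)$. Let $M,N$ be pairs satisfying $\Phi$.

1. $M$ *supports* $d\in\Delta$ if $M\models\rho_d\wedge\chi_d$.
2. $D$ is *$M$-closed* if it contains every $d$ supported by $M$ such that $\pi_d$ holds throughout $K(D)$.
3. $D_M$ is the least $M$-closed set. Its members are *active* in $M$, and $K_M=K(D_M)$ is the *cone* of $M$.
4. $M\preceq N$ if $N$ supports every member of $D_M$.
5. $M$ is an *algebraic extension* if $M\preceq N$ implies $N\preceq M$.

We write $\Phi\models_\Delta\varphi$ if $K_M\models\varphi$ for some algebraic extension $M$.

For normal defaults, $K_M=\{N:M\preceq N\}$. The definition then has the same form as that of [6], with $\preceq$ in place of inclusion.

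The set $D_M$ can be built in increasing stages:
$$D_M^0=\emptyset,\qquad D_M^{j+1}=\{d: M\text{ supports }d\text{ and }K(D_M^j)\models\pi_d\}.$$
Their union lies in every $M$-closed set, and it is $M$-closed by compactness. Hence it equals $D_M$. In particular $M\in K_M$, and
$$d\in D_M\iff M\text{ supports }d\text{ and }K_M\models\pi_d.\tag{1}$$

**Property 2.** *We have $M\preceq N$ iff $D_M\subseteq D_N$. Every pair satisfying $\Phi$ lies $\preceq$-below an algebraic extension.*

*Proof.* If $M\preceq N$, induction gives $D_M^j\subseteq D_N^j$. The converse follows from (1).

Let $D$ be the union of a non-empty chain of sets $D_M$. Then $\Phi\cup\rho(D)\cup\chi(D)$ is finitely satisfiable, so it has a model $N$. By the first claim, $D\subseteq D_N$. Zorn's lemma gives the second claim. ∎

Put $E_M=\mathrm{Cn}(\Phi\cup\chi(D_M))$ and $C_M=\mathrm{Cn}(E_M\cup\rho(D_M))$.

**Theorem 1.** *Let $\Phi$ be consistent and let $\Delta$ be any set of defaults.*

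*(a) $\Phi\vdash_\Delta\varphi$ iff $K_M\models\varphi$ for some $M\models\Phi$, iff $\Phi\models_\Delta\varphi$.*

*(b) The constrained extensions are exactly the $(E_M,C_M)$ with $M$ an algebraic extension. If $\Delta$ is normal, these sets $E_M$ are exactly the Reiter extensions.*

*Proof.* (a) Given a default proof using $D$, choose $M\models\Phi\cup\rho(D)\cup\chi(D)$. By induction along the proof, using (1), every line holds throughout $K_M$.

Conversely, let $M\models\Phi$. We claim that every formula true throughout $K(D^j_M)$ has a derivation using only active defaults. By Property 1, such a formula is provable from $\Phi$ and finitely many members of $\chi(D_M^j)$. For $j=0$ this proves the claim. For $j>0$, the corresponding prerequisites hold throughout $K(D_M^{j-1})$ and have such derivations by induction. We concatenate these, apply the defaults, and append the proof.

If $K_M\models\varphi$, then $K(D^j_M)\models\varphi$ for some $j$ by compactness. The derivation just obtained is a default proof, because $M$ supports all its defaults. The second equivalence follows from Property 2, since $M\preceq N$ implies $K_N\subseteq K_M$.

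(b) Let $M$ be an algebraic extension and $(S,T)=\Upsilon(C_M)$. Suppose that $\pi_d\in E_M$ and $N\models C_M\cup\{\rho_d,\chi_d\}$. Then $M\preceq N$, so $D_N=D_M$. By (1) applied to $N$, we get $d\in D_M$. Thus $(E_M,C_M)$ satisfies the conditions defining $\Upsilon(C_M)$, which gives $S\subseteq E_M$ and $T\subseteq C_M$. Since $M\models C_M$, the set $\{d\in D_M:\chi_d\in S,\ \rho_d\in T\}$ is $M$-closed. So it equals $D_M$, and the reverse inclusions follow.

Now let $(E,C)$ be a constrained extension. If $C$ were inconsistent, no default would apply and we would have $C=\mathrm{Cn}(\Phi)$, which is consistent. So $C$ has a model. Let $M$ be any model of $C$, and put
$$D=\{d:\pi_d\in E\text{ and }C\cup\{\rho_d,\chi_d\}\text{ is consistent}\}.$$
Then $\chi(D)\subseteq E$ and $\rho(D)\subseteq C$. Hence $M$ supports every member of $D$, and $D$ is $M$-closed. It follows that $D_M\subseteq D$, $E_M\subseteq E$ and $C_M\subseteq C$.

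By (1), every $d\in D$ with $\pi_d\in E_M$ is active. So $(E_M,C_M)$ satisfies the conditions defining $\Upsilon(C)$. Therefore $(E_M,C_M)=(E,C)$ and $D_M=D$. Any $N\succeq M$ is also a model of $C$, so $D_N=D$ as well. Thus $M$ is an algebraic extension. ∎

For the basic and mixed defaults of [6], with literals as premises, the semantics can be stated using inclusion and a fixed point on ideals.

An atomic formula $\chi$ says that a certain element lies in $P$, in $F$, or in both. So for any ideals $M=(P,F)$ there are least ideals $M+\chi\supseteq M$ that satisfy $\chi$. Call $M$ *admissible* if it is a deontic pair satisfying the negative literals of $\Phi$. Smaller ideals inherit admissibility. Let $\Lambda(M)$ be the least ideals $N$ that satisfy the atomic members of $\Phi$, and that satisfy $\chi_d$ whenever $N\models\pi_d$ and $M+\chi_d$ is admissible.

**Corollary 1.** *Let $\Phi$ be a consistent set of literals. Let $\Delta$ be normal, with atomic prerequisites and consequents. For every formula $\varphi$, we have $\Phi\vdash_\Delta\varphi$ iff there is an $M=\Lambda(M)$ such that all admissible $N\supseteq M$ satisfy $\varphi$.*

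*Proof.* For a pair $M\models\Phi$, let $W_M$ be the theory generated by $\Phi$ and the atomic formulas true in $M$. Its models are the admissible $N\supseteq M$. So an atomic $\chi$ belongs to $W_M$ iff $M\models\chi$, and it is consistent with $W_M$ iff $M+\chi$ is admissible.

Every consistent theory generated by $\Phi$ and atomic formulas has a least model $M$ and equals $W_M$. This applies to all extensions. Also, every fixed point $M$ of $\Lambda$ is a pair satisfying $\Phi$. Otherwise no $M+\chi$ would be admissible, and $\Lambda(M)$ would be the least model of $\Phi$.

By Theorem 1, it remains to show, for $M\models\Phi$, that $\Lambda(M)=M$ iff $\Gamma(W_M)=W_M$. A pair $N\models\Phi$ satisfies the conditions defining $\Lambda(M)$ iff $W_N$ satisfies those defining $\Gamma(W_M)$. So either equation gives both $\Lambda(M)\subseteq M$ and $\Gamma(W_M)\subseteq W_M$. Then $\Lambda(M)$ is a pair satisfying $\Phi$, and $\Gamma(W_M)$ has the form $W_N$. Minimality on both sides gives $\Gamma(W_M)=W_{\Lambda(M)}$, and the other equation follows. ∎

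### 3.3 Algebraic Extensions of Default Schemas

**Definition 7.** A *default schema* is a default whose actions may contain variables. Its *instances* are obtained by substituting arbitrary actions for the variables. We call $(\Phi,\Delta)$ a *schematic theory* if $\Phi$ is finite and consistent and $\Delta$ consists of all instances of finitely many schemas.

Fix a schematic theory and a query $\varphi$. Let the schemas be $\pi_i:\rho_i/\chi_i$ for $1\le i\le m$, in the variables $\vec x=(x_1,\dots,x_k)$. After renaming, the basic actions occurring in the input are $\vec a=(a_1,\dots,a_n)$. Let $B_s$ be the subalgebra generated by $a_1,\dots,a_{n+s}$.

We write an instance as $(i,\vec u)$. For a set $D$ of instances, $D|A$ denotes those whose parameters $\vec u$ lie in $A$.

A *structure* is a Boolean algebra $A\supseteq B_0$ with a pair $(P,F)$ satisfying $\Phi$. The *colour* $c(u)\subseteq\{p,f\}$ of $u\in A$ contains $p$ iff $u\notin P$, and contains $f$ iff $u\notin F$. Then $c(u\sqcup v)=c(u)\cup c(v)$. A pair on a finite algebra is thus a colouring of its atoms in which some colour is non-empty. An *embedding* of structures is an injective homomorphism that fixes $B_0$ and preserves colours.

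Definition 6 can be read in any such algebra $A$, using the pairs on $A$ and the instances with parameters in $A$. In a finite structure, the active instances can be computed by exhaustive search.

**Property 3.** *(a) Embeddings send active instances to active instances.*

*(b) Every active instance of $(B,M)$ is active in a finite substructure.*

*Proof.* (a) Let $(A,M)$ be a substructure of $(A',M')$. By Property 1(b), $D_{M'}|A$ is $M$-closed, so it contains $D_M$.

(b) By (a), the active sets of the finite substructures form a directed family. Its union is $M$-closed by compactness and Property 1(b). ∎

The next property bounds the size of this substructure uniformly over all pairs on $B$.

**Property 4.** *One can compute a number $b$ such that, for every $M\models\Phi$ on $B$, each active instance is active in a substructure with at most $b$ atoms.*

*Proof.* Consider a finite structure with a tuple $\vec u$ of $k$ elements. Its *profile* records, for each minterm of $(\vec a,\vec u)$ and each colour, the number of atoms of that colour under that minterm. A profile is a vector in $\mathbb N^d$, where $d=4\cdot2^{n+k}$.

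Suppose that $(A,M,\vec u)$ and $(A',M',\vec u')$ have profiles $t\le t'$ with the same zero coordinates. Choose a surjection from the atoms of $A'$ to those of $A$ that respects minterms and colours. Send each atom of $A$ to the join of its preimages. This defines an embedding that takes $\vec u$ to $\vec u'$.

For each $i$ and each set of zero coordinates, consider the profiles in which $(i,\vec u)$ is active. By (B2), finitely many of them are minimal. Let $b$ bound the coordinate sums of all these minimal profiles. An active instance of $(B,M)$ is active in a finite substructure. A structure with a minimal profile embeds in that substructure, taking tuple to tuple, and its image is as required. So a suitable $b$ exists.

To find one, fix a candidate $b$. There are finitely many profiles with sum at most $b$, and we can compute those in which $(i,\vec u)$ is active. Let $\theta_i^b(\vec x,M)$ say that, for one of these profiles, there is a partition of $1$ into nonzero elements with the prescribed colours, lying under the prescribed minterms of $(\vec a,\vec x)$. This formula of the language of ideals defines the instances that are active in a substructure with at most $b$ atoms. By Property 3(a), they all belong to $D_M$.

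Let $\kappa^b(M,N)$ be the formula
$$N\text{ is a pair}\ \wedge\ N\models\Phi\ \wedge\ \bigwedge_i\forall\vec y\,\bigl(\theta_i^b(\vec y,M)\to N\models\chi_i(\vec y)\bigr).$$
A subset of $D_M$ equals $D_M$ iff it is $M$-closed. Hence $b$ is suitable iff, for all pairs $M\models\Phi$, all $i$ and all $\vec x$,
$$\Bigl(M\models\rho_i(\vec x)\wedge\chi_i(\vec x)\ \text{ and }\ \forall N\,\bigl(\kappa^b(M,N)\to N\models\pi_i(\vec x)\bigr)\Bigr)\ \Longrightarrow\ \theta_i^b(\vec x,M).\tag{2}$$

This is a statement in the language of ideals with parameters $\vec a$. By (B1), every $n$-tuple whose minterms are all nonzero is an automorphic image of $\vec a$. So we can replace the parameters by quantified variables subject to that condition, and decide the statement by (B3). We test $b=1,2,\dots$ until it holds. The search ends because a suitable $b$ exists. ∎

**Theorem 2.** *From a schematic theory one can compute formulas of the language of ideals, with parameters $\vec a$, that define its algebraic extensions and their cones. Consequently, the following are decidable for constrained extensions, and hence for Reiter extensions when the schemas are normal:*

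1. *credulous consequence;*
2. *skeptical consequence;*
3. *whether two schematic theories have the same family of sets of conclusions.*

*Proof.* Take $b$ from Property 4. For pairs $M\models\Phi$, the formulas $\theta_i^b$ define $D_M$, and $\kappa^b$ defines $K_M$. By Property 2, $M\preceq N$ is defined by
$$\bigwedge_i\forall\vec x\,\bigl(\theta_i^b(\vec x,M)\to\theta_i^b(\vec x,N)\bigr).$$
So being an algebraic extension is definable.

By Theorem 1, the first two problems ask whether $K_M\models\varphi$ for some, or for every, algebraic extension $M$. The third asks whether each theory's cones of algebraic extensions also occur for the other theory. All three are statements in the language of ideals. We decide them as we decided (2). ∎

### 3.4 Completeness over a Finite Algebra

The preceding proof gives no explicit bounds. For credulous consequence we obtain them by restricting attention to finitely many highly symmetric pairs.

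Call the colours $\emptyset$, $\{p\}$ and $\{f\}$ *pure*. Let $A$ be a finite structure. A finite structure containing $A$ is *$r$-rich over $A$* if its atoms have pure colours and, under each atom $u$ of $A$, it has at least $r$ atoms of each pure colour contained in $c(u)$. Let $A[r]$ be the one with exactly $r$ atoms of each such colour. An embedding is *over $A$* if it fixes $A$.

**Property 5.** *Let $A'\supseteq A$ be a finite structure with at most $r$ atoms under each atom of $A$. Then $A'$ embeds over $A$ in every structure $A^+$ that is $r$-rich over $A$.*

*Proof.* Let $v_1,\dots,v_l$ be the atoms of $A'$ under an atom $u$ of $A$. For each pure $c\subseteq c(u)$, the set $\{v_j:c\subseteq c(v_j)\}$ is non-empty. Map the atoms of $A^+$ of colour $c$ under $u$ onto this set. Send $v_j$ to the join of all its preimages. These joins partition $u$. Each is nonzero, by the case $c=\emptyset$, and has colour $c(v_j)$. ∎

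Put $L=2^{k+2}$. Given a pair $M_0\models\Phi$ on $B_0$, define
$$A_0=(B_0,M_0),\qquad A_{j+1}=A_j[L].$$
The union of this chain is countable and atomless. By (B1), we identify it, over $B_0$, with a structure $(B,M^*)$. If $A\subseteq A_j$ and $r\ge1$, then $A_{j+r}$ is $L^r$-rich over $A$. Property 5 therefore gives:

> **(EP)** If $A$ is a finite substructure of $(B,M^*)$, then every finite structure containing $A$ embeds in $(B,M^*)$ over $A$.

The *type* of an instance $(i,\vec u)$ in a structure records $i$ and, for each minterm of $(\vec a,\vec u)$, whether it is zero and, if not, its colour. The number of types is at most
$$\tau=m\cdot5^{2^{n+k}}.$$

Two instances of the same type in $(B,M^*)$ generate isomorphic substructures. By (EP), a back-and-forth construction extends this isomorphism to an automorphism of $(B,M^*)$. Such an automorphism fixes $B_0$ and permutes the pairs on $B$, so by induction it preserves each stage $D^j_{M^*}$. Every stage is thus a union of types, and therefore
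$$D_{M^*}=D^\tau_{M^*}.\tag{3}$$

A stage may still contribute infinitely many consequents. The next property replaces them by a fixed finite sample.

**Property 6.** *Let $D$ be a union of types in $(B,M^*)$. Let $A$ be a finite substructure, $\psi$ a formula over $A$, and $A^+\subseteq B$ a copy of $A[L]$ over $A$. Then*
$$\Phi\cup\chi(D)\models\psi\iff\Phi\cup\chi(D|A^+)\models\psi.$$

*Proof.* The direction from right to left is clear. For the other, let $N$ be a pair on $A^+$ that satisfies $\Phi$, $\chi(D|A^+)$ and $\neg\psi$.

A *block* consists of the $L$ atoms of $A^+$ that lie under a given atom of $A$ and have a given $M^*$-colour. In each block, some $N$-colour occurs at least $L/4=2^k$ times. For $r\ge L$, define a pair $N_r$ on the algebra of $A[r]$ as follows. In each block, colour $L$ atoms as $N$ does, and give the other $r-L$ atoms that frequent colour. Then $N_r$ and $N$ agree on $A$, so $N_r$ satisfies $\Phi$ and $\neg\psi$.

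The *kind* of an atom is its block together with its colour under $N$ or $N_r$. Each kind either has equally many atoms in $A^+$ and $A[r]$, or has at least $2^k$ atoms in both.

Let $\vec v\in A[r]^k$. The atoms of each kind are distributed among the $2^k$ minterms of $\vec v$. By the previous paragraph, we can distribute the atoms of that kind in $A^+$ so that exactly the same minterms are occupied. Doing this for every kind defines a tuple $\vec w\in(A^+)^k$.

The kind of an atom determines the minterm of $\vec a$ above it. So corresponding minterms of $(\vec a,\vec v)$ and $(\vec a,\vec w)$ contain the same kinds of atoms. Hence, for every $i$, the instances $(i,\vec v)$ and $(i,\vec w)$ have the same type, and
$$N_r\models\chi_i(\vec v)\iff N\models\chi_i(\vec w).$$
Thus $N_r$ satisfies the consequent of every instance in $A[r]$ whose type occurs in $D$.

Now let $A'\supseteq A$ be any finite substructure of $(B,M^*)$. By Property 5, it embeds over $A$ in $A[r]$ for large $r$, and embeddings preserve types. Pulling back $N_r$ gives a pair on $A'$ that satisfies $\Phi\cup\chi(D|A')\cup\{\neg\psi\}$. By Property 1 and compactness, $\Phi\cup\chi(D)\not\models\psi$. ∎

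**Theorem 3.** *Let $(\Phi,\Delta)$ be a schematic theory and $\varphi$ a formula, with $n,k,\tau$ as above. Put $s=(k+4)(\tau+1)$.*

*(a) $\Phi\vdash_\Delta\varphi$ iff $\Phi\models_\Delta\varphi$ holds when Definition 6 is read in the finite algebra $B_s$.*

*(b) Whether $\Phi\vdash_\Delta\varphi$ is decidable in time $2^{2^{O(n+k)}}$ times a polynomial in the input length.*

*Proof.* We first show that
$$\Phi\vdash_\Delta\varphi\iff K_{M^*}\models\varphi\text{ for some choice of }M_0.\tag{4}$$
The direction from right to left is part of Theorem 1. For the other, Theorem 1 gives an $M$ with $K_M\models\varphi$. Then $\varphi$ follows from $\Phi$ and the consequents of finitely many active instances. By Property 3, these instances are active in one finite substructure. Take $M_0$ to be the restriction of $M$ to $B_0$. By (EP), that substructure embeds in $(B,M^*)$. The images of the instances are active, and their consequents together with $\Phi$ still entail $\varphi$.

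(a) We claim that, for all $j$ and $l$, every member of $D^j_{M^*}|A_l$ is active in $A_{l+j}$. This is vacuous for $j=0$. Take $(i,\vec u)\in D^{j+1}_{M^*}|A_l$. By Property 6, $\pi_i(\vec u)$ follows from $\Phi\cup\chi(D^j_{M^*}|A_{l+1})$. By induction, these instances are active in $A_{l+1+j}$. Since $(i,\vec u)$ is supported, it is active there too.

Suppose that $K_{M^*}\models\varphi$. By (3) and Property 6, $\varphi$ follows from $\Phi\cup\chi(D^\tau_{M^*}|A_1)$. By the claim, these instances are active in $A_{\tau+1}$.

The algebra of $A_{\tau+1}$ has at most $(3L)^{\tau+1}\le2^s$ atoms under each atom of $B_0$, so it embeds in $B_s$ over $B_0$. Extend its pair to $B_s$ by Property 1(b). By Property 3(a), the cone of the resulting pair satisfies $\varphi$. Property 2 holds in $B_s$ with the same proof, so the pair can be replaced by an algebraic extension in $B_s$.

Conversely, a pair on $B_s$ whose cone satisfies $\varphi$ extends to a pair on $B$ with the same property, by Properties 1(b) and 3(a). Now apply Theorem 1.

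(b) There are at most $4^{2^n}$ choices of $M_0$. For each, we compute the types in $D^j_{M^*}$ for $j=0,\dots,\tau$.

By (EP), the types occurring in $(B,M^*)$ are exactly those that describe a structure $A\supseteq A_0$ generated by $\vec a,\vec u$. By Property 6, the type of $(i,\vec u)$ belongs to stage $j+1$ iff both of the following hold:

- the pair of $A$ supports $(i,\vec u)$;
- $\pi_i(\vec u)$ follows from $\Phi$ and the consequents of those instances in $A[L]$ whose types belong to stage $j$.

The algebra of $A[L]$ has at most $3L\cdot2^{n+k}$ atoms. It therefore has $2^{2^{O(n+k)}}$ pairs and $k$-tuples, and we search through all of them. At most $\tau^2$ such tests are needed. One further test, in $A_0[L]$, decides whether $K_{M^*}\models\varphi$. The result follows from (4). ∎

### 3.5 Lower Bounds

We simulate logic programs whose ground atoms are the elements of $B$. Put
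$$Q(x)=\neg(\mathsf Px\wedge\mathsf F\overline x).$$
A *guard* is a Boolean combination of equations. A *rule* has the form $t_0\leftarrow\gamma,t_1,\dots,t_r$, where $\gamma$ is a guard and the $t_j$ are actions, all possibly containing variables.

Fix a finite set $\Pi$ of rules. For $S\subseteq B$, let $\mathrm{cl}(S)$ be the least superset of $S$ that contains $t_0$ whenever it contains $t_1,\dots,t_r$, for each rule instance whose guard is true in $B$.

Translate each rule into the normal schema
$$\gamma\wedge Q(t_1)\wedge\dots\wedge Q(t_r)\ :\ Q(t_0)\ /\ Q(t_0).$$
Let $\Delta_\Pi$ consist of the instances of these schemas and of the normal schema $\top:x\ne0\,/\,x\ne0$. Finally, let $\nu$ be the non-normal schema
$$x\sqcap a_1=0\ :\ \neg Q(x)\wedge Q(x\sqcup a_1)\ /\ Q(x\sqcup a_1).$$
For $S\subseteq B$, put
$$T_S=\mathrm{Cn}\bigl(\{u\neq0:u\in B\setminus\{0\}\}\cup\{Q(u):u\in S\}\bigr).$$

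**Property 7.** *We have $Q(u)\in T_S$ iff $u\in S$. Moreover, for $\Phi=\emptyset$:*

*(a) the only Reiter extension under $\Delta_\Pi$ is $T_{\mathrm{cl}(\emptyset)}$;*

*(b) after adding the instances of $\nu$, the Reiter extensions are the sets $T_S$ with*
$$S=\mathrm{cl}(\{u\sqcup a_1: u\sqcap a_1=0,\ u\notin S\}).\tag{5}$$

*Proof.* The pair $(\{0\},\{0\})$ satisfies $T_B$, so every $T_S$ is consistent. Every model of $T_S$ has $P\cap F=\{0\}$. Hence a guard without variables belongs to $T_S$ iff it is true in $B$.

The ideals of the pair $({\downarrow}u,{\downarrow}\overline u)$ meet in $\{0\}$, and this pair satisfies $Q(v)$ exactly when $v\ne u$. This proves the first claim. It also shows that, for $v\neq u$, the formula $\neg Q(u)\wedge Q(v)$ is consistent with $T_S$ iff $u\notin S$.

For deductively closed $\Psi$, the default with justification $0\ne0$ is blocked. All other consequents lie in $T_B$, so $\Gamma(\Psi)\subseteq T_B$. If also $\Psi\subseteq T_B$, no other instance of $\top:x\ne0/x\ne0$ is blocked, so $\Gamma(\Psi)$ has the form $T_{S'}$. In particular, every extension has this form.

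By the first two paragraphs, $T_{S'}$ satisfies the conditions defining $\Gamma(T_S)$ iff $S'$ is closed under $\Pi$ and, in case (b), contains $u\sqcup a_1$ for every $u\notin S$ disjoint from $a_1$. Taking the least such $S'$ gives (a) and (b). ∎

**Theorem 4.** *(a) For schematic theories, the problem $\Phi\vdash_\Delta\varphi$ is 2EXPTIME-complete. Hardness holds for $\Phi=\emptyset$ and normal schemas with a unique extension, and so it also holds for skeptical consequence.*

*(b) Membership of a formula in some Reiter extension of a schematic theory is $\Sigma^1_1$-complete, even if $\Phi=\emptyset$ and $\nu$ is the only non-normal schema. Hence no calculus with recursively enumerable provability is sound and complete for it.*

*Proof.* (a) Theorem 3 gives the upper bound. For hardness, we are given $\ell$ in unary and an alternating Turing machine with alphabet $\{0,1\}$. We ask whether it accepts from an all-zero circular tape with $2^\ell$ cells. This is 2EXPTIME-hard, because alternating exponential space equals 2EXPTIME [7] and an input word can be built into the states.

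Choose distinct minterms $e_0,\dots,e_\ell$ and $s_q$, one $s_q$ for each state, of a tuple of basic actions. Let $b_1,\dots,b_\ell$ be further basic actions. Define
$$\mathrm{cell}(\vec z)=e_0\sqcap\mathop{\sqcap}_{i=1}^{\ell}\bigl((b_i\sqcap z_i)\sqcup(\overline{b_i}\sqcap\overline{z_i})\bigr),$$
$$\langle q,\vec z,t\rangle=s_q\sqcup(e_0\sqcap t)\sqcup\bigsqcup_{i=1}^{\ell}(e_i\sqcap z_i).$$
As $\vec z$ ranges over $\{0,1\}^\ell$, the elements $\mathrm{cell}(\vec z)$ are nonzero and partition $e_0$. We code a configuration by $\langle q,\vec z,t\rangle$, where $q$ is its state, $\vec z$ is the head position in binary, and $t$ is the join of the cells holding $1$.

For each state $q$ and each scanned bit, we write rules with head $\langle q,\vec z,t\rangle$, where $\vec z,t$ are variables. The guard says that each $z_i$ is $0$ or $1$, and that $\mathrm{cell}(\vec z)\sqcap t$ equals $0$ or $\mathrm{cell}(\vec z)$, according to the bit.

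A move to state $q'$ is represented by the term $\langle q',\vec z\pm1,t'\rangle$. Here $t'$ is $t\sqcup\mathrm{cell}(\vec z)$ or $t\sqcap\overline{\mathrm{cell}(\vec z)}$, according to the bit written. The bits of $\vec z\pm1$ modulo $2^\ell$ are Boolean terms of size $O(\ell)$. An existential state gets one rule for each available move. A universal state gets one rule whose body lists all available moves. The rules have polynomial total size.

Suppose that an instance has a true guard and that its head codes a configuration. The head determines $q$, $\vec z$ and $e_0\sqcap t$, so the body consists of the codes of the corresponding successors. By induction on derivations in one direction, and on accepting computation trees in the other, a configuration is accepting iff its code lies in $\mathrm{cl}(\emptyset)$. By Property 7(a) and Theorem 1, the machine accepts iff $\emptyset\vdash_{\Delta_\Pi}Q(\langle q_0,\vec0,0\rangle)$, where $q_0$ is the initial state.

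(b) The set $\Gamma(E)$ is recursively enumerable relative to $E$, uniformly in the theory. So the condition $\Gamma(E)=E$ is arithmetical, and the problem is in $\Sigma^1_1$.

For hardness, take a nondeterministic two-counter machine with transitions $(q,o,q')$. The operation $o$ increments a counter, decrements a positive counter, or checks that a counter is zero. It is $\Sigma^1_1$-hard to decide whether some run from $(q_0,0,0)$ visits $q_0$ infinitely often [1].

We use the letters $U,V,G,H,\mathrm{Bad},\mathrm{Goal}$, and a letter $R_q$ for each state. Choose pairwise disjoint nonzero elements $e_1,e_2$ and $s_X$, one $s_X$ for each letter $X$, all disjoint from $a_1$. Write $X(t)$ for the action $s_X\sqcup t$, and $\mathrm{not}\,X(t)$ for $s_X\sqcup t\sqcup a_1$. Every rule below carries the additional guard that its variables lie under $e_1\sqcup e_2$.

All heads are disjoint from $a_1$. So the solutions of (5) correspond to the stable models [11] of the rules. These are the sets $S_0$ of elements $X(u)$ that equal the least set closed under the rules when $\mathrm{not}\,X(u)$ is read as $X(u)\notin S_0$.

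Let $\mathrm{step}_o(x,x')$ abbreviate the following conditions.

- For an increment of counter $i$: $U(y)$, $y\le e_i$, $x\sqcap y=0$ and $x'=x\sqcup y$.
- For a decrement: the same, with $x$ and $x'$ exchanged.
- For a zero check: $x\sqcap e_i=0$ and $x'=x$.

The rules are:
$$\begin{aligned}
U(y)&\leftarrow y\ne0\wedge(y\le e_1\vee y\le e_2),\ \mathrm{not}\,V(y)\\
V(y)&\leftarrow y\ne z\wedge y\sqcap z\ne0,\ U(z)\\
G(x)&\leftarrow\mathrm{not}\,H(x)\\
H(x)&\leftarrow\mathrm{not}\,G(x)\\
R_q(x)&\leftarrow\mathrm{step}_o(x,x'),\ R_{q'}(x')&&\text{for each transition }(q,o,q')\\
R_q(x)&\leftarrow\mathrm{step}_o(x,x'),\ G(x')&&\text{for each transition }(q,o,q_0)\\
\mathrm{Bad}(0)&\leftarrow G(x),\ \mathrm{not}\,R_{q_0}(x)\\
\mathrm{Goal}(0)&\leftarrow G(0),\ \mathrm{not}\,\mathrm{Bad}(0).
\end{aligned}$$

In a stable model, the members of $U$ are nonzero and pairwise disjoint, and each lies under $e_1$ or $e_2$. A finite join of them represents two counter values, namely the numbers of its members under $e_1$ and under $e_2$. A step from such a join leads to another one and performs the stated operation. Moreover, $R_q(x)$ holds iff a non-empty finite sequence of steps leads from $(q,x)$ to some $(q_0,x')$ with $G(x')$.

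Suppose that $\mathrm{Goal}(0)$ holds. Then $G(0)$ holds, and $G(x)$ implies $R_{q_0}(x)$ for every $x$. Concatenating the resulting sequences gives a run that visits $q_0$ infinitely often.

Conversely, suppose that there is such a run. Choose a maximal family $U$ of pairwise disjoint nonzero elements, each under $e_1$ or $e_2$, with infinitely many under each. Let $V$ consist of the $y\le e_1\sqcup e_2$ that meet a member of $U$ other than $y$. By maximality, the first two rules produce exactly $U$ and $V$.

Follow the run using joins of members of $U$. Let $G$ consist of the joins reached in state $q_0$, and let $H$ be its complement in ${\downarrow}(e_1\sqcup e_2)$. Let the $R_q$ be the least sets closed under their rules. Then $G\subseteq R_{q_0}$. Including $\mathrm{Goal}(0)$ and omitting $\mathrm{Bad}(0)$ therefore gives a stable model.

By Property 7(b), the required run exists iff some Reiter extension contains $Q(\mathrm{Goal}(0))$. ∎

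## 4 Illustrating Example

Let $w$ be the basic action in which the driver takes the wheel. The actions under $\overline w$ are then the autonomous manoeuvres. Taking the wheel is permitted, but not everything is:
$$\Phi=\{\mathsf Pw,\ \neg\mathsf P1\}.$$
We adopt four normal schemas.

| | Prerequisite | Consequent | Presumption |
|---|---|---|---|
| $\delta_1$ | $\top$ | $\mathsf Px$ | Any action is permitted. |
| $\delta_2$ | $\top$ | $x\sqcap\overline w\ne0$ | Any manoeuvre is possible. |
| $\delta_3$ | $\top$ | $\mathsf F(x\sqcap\overline w)$ | Any manoeuvre is forbidden. |
| $\delta_4$ | $\mathsf Fx\wedge x\sqcap\overline w\ne0$ | $w\ne0$ | If a possible manoeuvre is forbidden, the driver can take over. |

The formula $w\ne0$ has a default proof. The instances $\delta_2(1)$ and $\delta_3(1)$ yield the prerequisite of $\delta_4(\overline w)$, and the pair $({\downarrow}w,{\downarrow}\overline w)$ witnesses consistency. If we add the premise $\mathsf Fw$, then $w=0$ becomes provable and the conclusion is lost.

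Is $w\neq0$ a skeptical consequence of $\Phi$? Over every finite algebra containing $B_0$, it is. Let $M=(P,F)$ be an algebraic extension there. Choose an atom $u\notin P$, so that $u\le\overline w$. Let $N=(P,F')$, where $F'$ is generated by $F\cap{\downarrow}\overline w$ and $u$. Under $\overline w$, the ideals $P\cap F'$ and $P\cap F$ agree. Also $N\models w\ne0$. So $N$ supports everything that $M$ supports, and maximality gives $D_N=D_M$. The instances $\delta_2(u)$ and $\delta_3(u)$ are active in $N$, and hence so is $\delta_4(u)$. Thus $K_M\models w\ne0$.

Over $B$, it is not. Let $P$ be a maximal ideal containing $w$, and let $M=(P,{\downarrow}w)$. Suppose that $M\preceq N=(P',F')$. Then $P'=P$, by $\delta_1$ and $\neg\mathsf P1$. By $\delta_2$, no nonzero element under $\overline w$ lies in $P\cap F'$. Since $B$ is atomless, every nonzero element has a nonzero part in $P$. Hence $F'\cap{\downarrow}\overline w=\{0\}$.

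So $M$ and $N$ support the same set $D$ of instances of $\delta_1,\delta_2,\delta_3$. The pair $M$ lies in $K(D)$ and falsifies every prerequisite of $\delta_4$. Therefore $D_N=D=D_M$. Thus $M$ is an algebraic extension, and it satisfies $w=0$.

Theorem 3(a) therefore has no skeptical counterpart, whichever finite algebra is chosen. The procedure of Theorem 2 handles this example because it quantifies over all ideals of $B$.

## 5 Final Remarks

We have answered the completeness question of [6] positively for all normal defaults, and for arbitrary defaults under the constrained reading. For schematic theories the resulting semantics is decidable. For Reiter's reading of non-normal schemas, an effective complete calculus does not exist.

The closest earlier work is [6], from which we take both the use of two ideals and the form of the calculus. Cassano, Fervari, Areces and Castro [5] later proved an algebraic completeness theorem for default modal systems, in which the elements of the algebra interpret formulas. Areces, Cassano, Castro and Fervari [2] algebraize monotonic DAL and several variants by adding an algebra of formulas. We do not know of earlier decidability or complexity results for default schemas over DAL. Decidability of the base logic alone would not give them: Baader and Hollunder [3] show that Reiter's treatment of open defaults can be undecidable over a decidable description logic.

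Several ingredients come from elsewhere. Default proofs and the mutual inconsistency of distinct normal extensions go back to Reiter [19], and constrained extensions have an analogous property [8]. This is why one model can determine an extension in Theorem 1. Related descriptions use classes of models [4] or maximal consistent subsets [17].

The use of Dickson's lemma to stop an increasing sequence of approximations is standard for well-structured transition systems [10]. The structure $(B,M^*)$ is a Fraïssé limit. Datalog with Boolean constraints was studied by Kanellakis, Kuper and Revesz [13]. In our setting a prerequisite must be tested for entailment from infinitely many arbitrary formulas, and Property 6 supplies this test. It is similar in spirit to the reduction of symmetric infinite constraint problems to finite ones in [14]. Finally, $\Sigma^1_1$-completeness is known for stable models of predicate logic programs [16]. Theorem 4 obtains it within DAL, with one fixed non-normal schema.

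Two questions remain open. Skeptical consequence for schematic theories is decidable and 2EXPTIME-hard, but we have not determined its exact complexity. We also do not know whether consequence for schematic theories is decidable under the justified extensions of Łukaszewicz [15].

## References

1. R. Alur and T. A. Henzinger. A really temporal logic. *Journal of the ACM* 41, 1994.
2. C. Areces, V. Cassano, P. F. Castro and R. Fervari. Deontic action logics: a modular algebraic perspective. arXiv:2502.13756, 2025.
3. F. Baader and B. Hollunder. Embedding defaults into terminological knowledge representation formalisms. *Journal of Automated Reasoning* 14, 1995.
4. P. Besnard and T. Schaub. Possible worlds semantics for default logics. *Fundamenta Informaticae* 21, 1994.
5. V. Cassano, R. Fervari, C. Areces and P. F. Castro. Algebraic tools for default modal systems. *Journal of Logic and Computation* 33, 2023.
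6. P. F. Castro, V. Cassano, R. Fervari and C. Areces. An algebraic approach for action based default reasoning. *TARK 2019*. arXiv:1907.09124.
7. A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
8. J. P. Delgrande, T. Schaub and W. K. Jackson. Alternative approaches to default logic. *Artificial Intelligence* 70, 1994.
9. L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics* 35, 1913.
10. A. Finkel and Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science* 256, 2001.
11. M. Gelfond and V. Lifschitz. The stable model semantics for logic programming. *ICLP/SLP*, 1988.
12. S. Givant and P. Halmos. *Introduction to Boolean Algebras*. Springer, 2009.
13. P. C. Kanellakis, G. M. Kuper and P. Z. Revesz. Constraint query languages. *Journal of Computer and System Sciences* 51, 1995.
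14. B. Klin, E. Kopczyński, J. Ochremiak and S. Toruńczyk. Locally finite constraint satisfaction problems. *LICS*, 2015.
15. W. Łukaszewicz. Considerations on default logic: an alternative approach. *Computational Intelligence* 4, 1988.
16. V. W. Marek, A. Nerode and J. B. Remmel. The stable models of a predicate logic program. *Journal of Logic Programming* 21, 1994.
17. V. W. Marek, J. Treur and M. Truszczyński. Representation theory for default logic. arXiv:cs/9901016.
18. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society* 141, 1969.
19. R. Reiter. A logic for default reasoning. *Artificial Intelligence* 13, 1980.
20. K. Segerberg. A deontic logic of action. *Studia Logica* 41, 1982.
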